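# The exact worst-case likelihood loss of LVREML, and hardness of improving its leading constant when known confounders are relatively few

Claude

*Autonomous unpublished manuscript*

## Abstract

Random effect models with $d$ known and $p$ latent confounders describe the correlations among $n$ samples of gene expression data. The LVREML method of Malik and Michoel fits such a model analytically, but chooses the latent variables from only one of two terms in the log-likelihood. We determine how much likelihood this can cost, and how far any efficient method can improve on it. Let $q=n-d-p$ and $r=\min(d,p,q)\ge1$, and measure loss as twice the log-likelihood per gene. The supremum of the loss of LVREML over all positive definite sample covariance matrices is exactly
$$h(r,q)=(q+r)\log(q+r)-q\log q-r\log r .$$
Now let $d,p,q$ grow at polynomially related rates, and assume $\mathrm P\ne\mathrm{NP}$. For every $\varepsilon>0$, if $p/d$ and $q/d$ exceed a constant depending on $\varepsilon$, then no polynomial-time method guarantees a loss of at most $(1-\varepsilon)h(r,q)$. With no condition on these ratios, no such method guarantees $c_0h(r,q)$, for an absolute constant $c_0>0$. Maximum likelihood in this model is therefore NP-hard, and when known confounders are relatively few, LVREML has the best possible leading constant.

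## 1 Introduction

Gene expression samples are correlated through factors that have been measured, such as batch or genotype, and through factors that have not. A common approach treats both kinds as variance components of a Gaussian model and maximizes the likelihood numerically [1, 2]. Two special cases have analytic solutions. Without known factors, the model is probabilistic PCA [3]. When the covariance due to known factors and noise is given, the latent factors solve a generalized eigenvalue problem [4].

Malik and Michoel [5] treated the case in which everything must be estimated. Their method, LVREML, follows the restricted maximum-likelihood principle [6]. It takes the latent variables to be principal components in the orthogonal complement of the known factors, and then fits the covariance parameters in closed form. They proved that this minimizes the residual variance, and found empirically that its likelihood was at least that of a numerical optimizer. In their Section S6.4 they left open whether it maximizes the total likelihood. They gave no bound on the possible shortfall.

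The remaining optimization is over subspaces. NP-hardness is known for general quadratic objectives on subspaces [7], for weighted low-rank approximation [8], and for approximate low-rank matrix completion [9]. These results concern other objectives and give no approximation threshold for the present likelihood. We know of no earlier hardness result for this model.

Here we compute the worst-case loss of LVREML exactly. It depends only on the dimensions, however strong or ill-conditioned the confounding is. We then prove that reducing this loss by any fixed percentage is NP-hard, provided that the number of known confounders grows as a power of $n$ and is a sufficiently small fraction of both the latent and the residual dimension. The lower bound applies to all polynomial-time methods, whether analytic or iterative.

## 2 Results

### 2.1 Likelihood loss in a model with known and latent variance components

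Let $Y\in\mathbb R^{n\times m}$ contain the expression levels of $m$ genes, and assume that $C=YY^T/m$ is positive definite. Let $Z\in\mathbb R^{n\times d}$, of rank $d$, contain the known confounders. In the model of [5], the columns of $Y$ are independent centred Gaussian vectors with covariance
$$K=\begin{pmatrix}Z&X\end{pmatrix}\Psi\begin{pmatrix}Z&X\end{pmatrix}^T+sI,\qquad X\in\mathbb R^{n\times p},\quad \Psi\succeq0,\quad s>0. \tag{1}$$
Write $\mathcal M$ for the set of these matrices. Up to a constant, $-2/m$ times the log-likelihood is
$$L(K)=\log\det K+\operatorname{tr}(K^{-1}C).$$
Put $L^*=\inf_{K\in\mathcal M}L(K)$, and call $L(K)-L^*$ the *loss* of $K$. Throughout, $q=n-d-p$ and $r=\min(d,p,q)\ge1$.

Let $\mathcal H$ be the column space of $Z$. Let $\lambda_1\ge\dots\ge\lambda_{p+q}$ be the eigenvalues of the compression of $C$ to $\mathcal H^\perp$, and let $\hat{\mathcal X}$ be spanned by any $p$ leading eigenvectors. If $\hat P$ is the orthogonal projection onto $\hat E=\mathcal H\oplus\hat{\mathcal X}$, the LVREML estimate is
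$$\hat K=\hat PC\hat P+\hat\sigma^2(I-\hat P),\qquad \hat\sigma^2=\frac1q\sum_{j=1}^q\lambda_{p+j}. \tag{2}$$

We call the input *admissible* if the fitted $\Psi$ is positive semi-definite. Equivalently, the compression of $C$ to $\hat E$ has no eigenvalue below $\hat\sigma^2$. In that case $\hat K\in\mathcal M$.

### 2.2 The worst-case loss of LVREML depends only on the dimensions

Let $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\log x$ for $x\ge1$. For every input,
$$L(\hat K)-L^*\ \le\ \sum_{j=1}^r\psi\Big(\frac{\lambda_{p+j}}{\hat\sigma^2}\Big)+(q+r)\log\Big(1+\frac rq\Big)-r\ \le\ h(r,q). \tag{3}$$
For every $d,p,q$, there are admissible inputs whose loss is arbitrarily close to $h(r,q)$ (Theorem 1, Section S3). For $r\ll q$ this value is approximately $r\log(q/r)+r$.

The middle expression in (3) uses only eigenvalues that LVREML already computes. It therefore certifies, on a given dataset, how much any further optimization could gain.

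On an inadmissible input one can keep $\hat{\mathcal X}$ and refit the variance parameters analytically within $\mathcal M$. The loss is then at most $h(r,q+d)\le(1+d/q)h(r,q)$ (Proposition 1).

### 2.3 Improving the leading constant is NP-hard when known confounders are relatively few

A *dimension family* is a sequence $(d_i,p_i,q_i)_{i\ge1}$, computable in time polynomial in $i$, whose entries lie between $i$ and a polynomial in $i$. Assume $\mathrm P\ne\mathrm{NP}$, and consider polynomial-time algorithms that return a matrix in $\mathcal M$. We prove the following (Theorem 2 and Corollary 1, Section S6).

1. For every $\varepsilon>0$ there is a constant $c$ such that, on any dimension family with $p,q\ge cd$, no algorithm guarantees a loss of at most $(1-\varepsilon)h(r,q)$.
2. There is an absolute constant $c_0>0$ such that, on any dimension family, no algorithm guarantees a loss of at most $c_0h(r,q)$.

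Both statements hold even if the algorithm only has to handle admissible inputs.

For example, take $d\approx n^{1/3}$ and $p\approx n^{2/3}$. The best worst-case loss achievable in polynomial time is then $(\tfrac23+o(1))\,d\log n$, and LVREML achieves it.

### 2.4 The likelihood can encode a hitting set problem

The term that LVREML ignores when choosing $\hat{\mathcal X}$ rewards latent variables whose effects predict the effects of the known confounders. In our construction, each well-predicted known direction gains about $\log(q/d)$. Tilting the latent subspace to obtain these gains increases the residual variance.

We choose the eigenvalues near $\lambda_p$ on widely separated scales. A tilt can then be both affordable and useful only between directions on the same scale, so the optimization becomes a constant number of linear prediction problems (Section S5).

It is NP-hard to tell whether these problems can be solved simultaneously on almost all known directions or on almost none (Section S4). The reduction starts from a hitting set problem. Its main difficulty is that a subspace need not be spanned by coordinate vectors, and so need not describe a set. We overcome this with a constant number of embeddings under which every projection looks nearly diagonal on average.

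## 3 Discussion

Restricting the likelihood has a real cost, and (3) gives its exact worst-case size. When known confounders are relatively few, essentially all of that cost is unavoidable in polynomial time, unless $\mathrm P=\mathrm{NP}$. Since the model with independent effects used in [1] is contained in (1), the bound also limits how much an optimizer for that model can gain over LVREML with the same $Z$ and $p$.

These are worst-case results about optimization. They do not address estimation error or exclude improvements on particular datasets. In our hard instances, $p$ cuts through a cluster of eigenvalues far above the noise level. When $\lambda_{p+1}$ is within a constant factor of $\hat\sigma^2$, the certificate in (3) is only $O(r)$.

The lower bounds say nothing about a fixed number of known confounders. The best constant also remains open when $d$ is not small compared with both $p$ and $q$.

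## 4 Methods

The proofs follow in the Supplementary Methods. Besides standard matrix analysis and the prime number theorem, they use two published results: the hardness of label cover (Lemma 2) and a uniform spectral gap for one matrix group (Lemma 3). All reductions are deterministic, and algorithms have rational inputs and outputs.

# Supplementary Methods

## S1 Preliminary results

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal. For a symmetric matrix $A$, we write $A_E$ for its compression to a subspace $E$. By interlacing, if $E$ has codimension $k$, then $\lambda_{j+k}(A)\le\lambda_j(A_E)\le\lambda_j(A)$.

Let $\varphi(x)=x-1-\log x$. Let $\varphi_+(x)=\varphi(x)$ for $x\ge1$ and $\varphi_+(x)=0$ otherwise. Direct integration gives
$$\varphi_+(x/s)=\int_s^\infty(x-t)_+\frac{dt}{t^2},\qquad \psi(x/s)=\int_s^\infty\min(x,t)\frac{dt}{t^2}. \tag{S1}$$
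The function $\psi$ is increasing and concave, and $\psi(ux)\le\psi(x)+\log u$ for $u\ge1$.

**Lemma 1.** *For $t>0$, the function $\Phi_t(A)=\sum_i(\lambda_i(A)-t)_+$ on symmetric matrices is convex and increasing. For $A'\succeq0$ and any subspace $E$,*
$$\Phi_t(A+A')\le\Phi_t(A)+\operatorname{tr}A',\qquad \Phi_t(A)\ge\Phi_t(A_E)+\Phi_t(A_{E^\perp}).$$

*Proof.* All claims follow from $\Phi_t(A)=\max_{0\preceq\Pi\preceq I}\operatorname{tr}\big(\Pi(A-tI)\big)$. ∎

A *label cover instance* consists of a bipartite graph, left and right alphabets $\Omega,\Omega'$, and a map $\pi_{aw}:\Omega\to\Omega'$ for each edge $aw$. A labelling satisfies that edge if $\pi_{aw}$ sends the label of $a$ to the label of $w$.

**Lemma 2** ([10, 11]; see [12] for bounded degree). *For every $\gamma>0$ there is a polynomial-time map from 3-CNF formulas to label cover instances with the following properties. All left vertices have the same positive degree, and all degrees and alphabet sizes are bounded in terms of $\gamma$. If the formula is satisfiable, some labelling satisfies every edge. Otherwise, no labelling satisfies more than a fraction $\gamma$ of the edges.* ∎

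Let $EL_3(\mathbb Z[\xi])$ be the group generated by the $3\times3$ elementary matrices $e_{ij}(f)$, with $i\ne j$ and $f\in\mathbb Z[\xi]$. By the relation $[e_{ij}(f),e_{jk}(f')]=e_{ik}(ff')$, the twelve matrices $e_{ij}(1),e_{ij}(\xi)$ generate it. A *step* is the identity with probability $1/2$, and otherwise a uniform choice among these generators and their inverses.

**Lemma 3** (Shalom and Vaserstein; see [13, Theorem 1.1]). *The group $EL_3(\mathbb Z[\xi])$ has Kazhdan's property (T). In particular, there is $\rho<1$ such that, in every finite-dimensional orthogonal representation, the expectation of a step has norm at most $\rho$ on the orthogonal complement of the invariant vectors.* ∎

## S2 The model with a given latent subspace

As shown in [5], the latent variables may be taken orthogonal to $\mathcal H$. Thus $K\in\mathcal M$ if and only if, for some $s>0$ and some $p$-dimensional $\mathcal X\subseteq\mathcal H^\perp$, the matrix $K-sI$ is positive semi-definite with range in $E=\mathcal H\oplus\mathcal X$.

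Let $L(\mathcal X,s)$ be the minimum of $L$ for given $\mathcal X$ and $s$, and put
$$\sigma^2(\mathcal X)=\frac{\operatorname{tr}C_{E^\perp}}q,\qquad \bar L(\mathcal X)=\log\det C_E+q\log\sigma^2(\mathcal X)+n .$$
By (2), $L(\hat K)=\bar L(\hat{\mathcal X})$. The next lemma is the usual eigenvalue truncation for semi-definite variance components (compare [3, 14]).

**Lemma 4.** *We have*
$$L(\mathcal X,s)=n\log s+\frac{\operatorname{tr}C}s-\operatorname{tr}\varphi_+(C_E/s). \tag{S2}$$
*Moreover,*
$$L(\mathcal X,s)\ge\bar L(\mathcal X)+q\,\varphi\big(\sigma^2(\mathcal X)/s\big), \tag{S3}$$
*with equality if $C_E\succeq sI$.*

*Proof.* Here $K=K_E\oplus sI$ with $K_E\succeq sI$. Work in an eigenbasis of $C_E$, with eigenvalues $\mu_i$, and let $a_i\le1/s$ be the diagonal entries of $K_E^{-1}$. By Hadamard's inequality, the block $E$ contributes at least $\sum_i(a_i\mu_i-\log a_i)$ to $L$, with equality for diagonal $K_E$. The minimum is therefore attained at $K_E=\operatorname{diag}(\max(\mu_i,s))$, which gives (S2).

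Each summand is at least $1+\log\mu_i$, with equality at the minimum if $\mu_i\ge s$. Adding the contribution $q\log s+q\sigma^2(\mathcal X)/s$ of $E^\perp$ gives (S3). ∎

The condition $\lambda_{\min}(C_{\mathcal H})>\hat\sigma^2$ in [5, Theorem 4] does not by itself imply admissibility. For example, let $d=p=1$, let the first coordinate be known, and take $C=\left(\begin{smallmatrix}3&5/2\\5/2&3\end{smallmatrix}\right)\oplus I_2$. Then $\hat\sigma^2=1$, while $C_{\hat E}$ has the eigenvalue $1/2$.

## S3 The worst-case loss of LVREML

We first compare latent subspaces at a fixed noise variance.

**Lemma 5.** *For all $\mathcal X$ and $s$,*
$$L(\hat{\mathcal X},s)-L(\mathcal X,s)\le\sum_{j=1}^r\psi(\lambda_{p+j}/s).$$

*Proof.* By (S1) and (S2), it suffices to show that for every $t>0$,
$$\Phi_t(C_E)-\Phi_t(C_{\hat E})\le\sum_{j=1}^r\min(\lambda_{p+j},t). \tag{S4}$$
We first prove this with $d$ in place of $r$, setting $\lambda_j=0$ for $j>p+q$.

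Factor $C=VV^T$, and split the rows of $V$ into blocks $V_1,V_2,V_3$ according to $\mathbb R^n=\mathcal H\oplus\hat{\mathcal X}\oplus\hat E^\perp$. Put $A_i=V_i^TV_i$. Since $\Phi_t$ depends only on nonzero eigenvalues,
$$\Phi_t(C)=\Phi_t(A_1+A_2+A_3),\qquad \Phi_t(C_{\hat E})=\Phi_t(A_1+A_2).$$
By the definition of $\hat{\mathcal X}$ we have $V_2V_3^T=0$, so $A_2$ and $A_3$ have orthogonal ranges.

Let $\Pi$ project onto the range of $A_3$, and put $f(x)=\Phi_t(A_1+A_2+x\Pi)$. By Lemma 1,
$$f(t)\le\operatorname{tr}A_1+\Phi_t(A_2)\le dt+\Phi_t(C_{\mathcal H})+\Phi_t(C_{\hat{\mathcal X}})\le dt+f(0).$$
Let $\theta=\min(\lambda_{p+d},t)$. Convexity gives $f(\theta)\le f(0)+d\theta$. Since $A_3\preceq\theta\Pi+(A_3-\theta I)_+$, it follows that
$$\Phi_t(C)\le\Phi_t(C_{\hat E})+d\theta+\sum_{j\ge1}(\lambda_{p+j}-\theta)_+ .$$
On the other hand, $E^\perp$ has codimension $p$ in $\mathcal H^\perp$. Lemma 1 and interlacing give
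$$\Phi_t(C)\ge\Phi_t(C_E)+\sum_{j\ge1}(\lambda_{p+j}-t)_+ .$$
Subtracting, the left side of (S4) is at most
$$d\theta+\sum_{j\ge1}\big(\min(\lambda_{p+j},t)-\theta\big)_+=\sum_{j=1}^d\min(\lambda_{p+j},t).$$

Now apply this result to the compression of $C$ to $\mathcal H\oplus(\mathcal X+\hat{\mathcal X})$. This leaves $C_E$ and $C_{\hat E}$ unchanged, and $\hat{\mathcal X}$ is still spanned by $p$ leading eigenvectors. At most $\min(p,q)$ residual eigenvalues remain, and by interlacing the $j$th is at most $\lambda_{p+j}$. This proves (S4). ∎

**Theorem 1.** *Let $d,p,q\ge1$. The inequalities (3) hold for every positive definite $C$. The supremum of $L(\hat K)-L^*$ equals $h(r,q)$, both over all inputs and over admissible inputs.*

*Proof.* Fix $\mathcal X$ and $s$, and put $u=\hat\sigma^2/s$. By (S3) and Lemma 5,
$$L(\hat K)-L(\mathcal X,s)\le\sum_{j=1}^r\psi(\lambda_{p+j}/\hat\sigma^2)+r(\log u)_+-q\varphi(u).$$
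The sum of the last two terms is largest at $u=1+r/q$, where it equals $(q+r)\log(1+r/q)-r$. This is the first inequality in (3).

Since $\sum_{j\le r}\lambda_{p+j}\le q\hat\sigma^2$, concavity bounds the sum over $j$ by $r\psi(q/r)=r+r\log(q/r)$. This gives the second inequality.

For sharpness, let $\eta\downarrow0$ and let $C$ be the direct sum of the following blocks:

- $r$ copies of $\begin{pmatrix}\eta^{-2}+1&\eta^{-1}\\ \eta^{-1}&1\end{pmatrix}$, each with its first coordinate known;
- $2I_{d-r}$, with all coordinates known;
- $(1+\eta)I_p$ and $\eta I_{q-r}$.

LVREML selects the block $(1+\eta)I_p$. The input is admissible, because $\hat\sigma^2\le1$ and $C_{\hat E}$ is diagonal with entries above 1. With $L_0=r\log\eta^{-2}+(d-r)\log2+n$, we have
$$L(\hat K)=L_0+q\log(r/q)+o(1).$$

Each $2\times2$ block has determinant 1 and largest eigenvalue $\eta^{-2}(1+o(1))$. Let $K$ agree with $C$ on the leading eigenvectors of these blocks, on the block $2I_{d-r}$, and on $p-r$ coordinates of the block $(1+\eta)I_p$. On the remaining $q+r$ dimensions, where $C$ has trace $r+o(1)$, let $K=sI$ with $s=r/(q+r)$.

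Then $K\in\mathcal M$: its latent subspace is spanned by the $r$ second coordinates and the $p-r$ chosen coordinates. Finally,
$$L(K)=L_0+(q+r)\log\frac r{q+r}+o(1),$$
so $L(\hat K)-L(K)\to h(r,q)$. ∎

**Proposition 1.** *For every positive definite $C$, admissible or not,*
$$\min_sL(\hat{\mathcal X},s)-L^*\le h(r,q+d)\le(1+d/q)\,h(r,q).$$

*Proof.* Let $\mu_i$ be the eigenvalues of $C_{\hat E}$. By (S2),
$$\frac{\partial L(\hat{\mathcal X},s)}{\partial\log s}=n-\frac{q\hat\sigma^2}s-\sum_i\min(\mu_i/s,1).$$
This is increasing in $s$, so the minimizer is found by solving a piecewise linear equation.

Put $s_0=q\hat\sigma^2/(q+d)$. By interlacing, at least $p$ of the $\mu_i$ are at least $\lambda_p\ge s_0$. For $s\le s_0$ the derivative is therefore at most $(q+d)(1-s_0/s)$, and integration gives
$$L(\hat{\mathcal X},s)\ge L(\hat{\mathcal X},s_0)+(q+d)\varphi(s_0/s).$$
Repeat the upper bound in Theorem 1 with $(q+d,s_0)$ in place of $(q,\hat\sigma^2)$. For $s\le s_0$, use this inequality in place of (S3). For $s\ge s_0$, Lemma 5 alone suffices.

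The last inequality in the statement holds because $h$ is increasing in both arguments and homogeneous of degree one. ∎

## S4 Hardness of simultaneous linear prediction

In Sections S4 and S5 we fix a rational $\varepsilon\in(0,1)$, and a *constant* may depend on $\varepsilon$. The labels (yes) and (no) refer to satisfiable and unsatisfiable formulas.

### S4.1 A hitting set problem

The first lemma is a weak, bounded-degree version of the hypergraph vertex cover theorem of Dinur, Guruswami, Khot and Regev [15]. We include a short proof which, like theirs, uses a biased long code. A *matching* is a possibly empty set of pairwise disjoint hyperedges.

**Lemma 6.** *There are a constant $\chi$ and a polynomial-time map from 3-CNF formulas to hypergraphs on vertex sets $[v]$, with nonempty hyperedges partitioned into $\chi$ matchings, such that:*

- *(yes) some set of at most $\varepsilon v$ vertices meets every hyperedge;*
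- *(no) every set of at least $\varepsilon v/2$ vertices contains at least $\varepsilon v/4$ hyperedges.*

*Proof.* Put $b=\lceil1/\varepsilon\rceil$ and $\Lambda=b\log(8/\varepsilon)$, and apply Lemma 2 with $\gamma<\varepsilon/(8\Lambda^2)$. The hypergraph vertices are the pairs $(a,f)$, where $a$ is a left vertex and $f:\Omega\to[b]$. For a set $Q$ of such pairs, define
$$\operatorname{List}_Q(a)=\{\alpha\in\Omega: f(\alpha)\ne1\text{ for all }(a,f)\in Q\}.$$
Take left vertices $a,a'$, possibly equal, with a common neighbour $w$. Declare a nonempty set $Q$ of pairs over $\{a,a'\}$ to be a hyperedge if
$$\pi_{aw}(\operatorname{List}_Q(a))\cap\pi_{a'w}(\operatorname{List}_Q(a'))=\emptyset .$$
Each hyperedge meets a bounded number of others, so greedy colouring gives the matchings.

In the yes case, let $(\alpha_a)$ be the left labels of a satisfying labelling. The set $\{(a,f):f(\alpha_a)=1\}$ has size $v/b$. If a hyperedge avoided it, its two lists would contain $\alpha_a$ and $\alpha_{a'}$. These have the same image at $w$, a contradiction.

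In the no case, suppose that $|Q|\ge\varepsilon v/4$ and that $Q$ contains no hyperedge. Call $a$ *heavy* if $Q$ contains at least a fraction $\varepsilon/8$ of the pairs over $a$. At least a fraction $\varepsilon/8$ of the left vertices are heavy.

For heavy $a$ we have $(1-1/b)^{|\operatorname{List}_Q(a)|}\ge\varepsilon/8$, so its list has size at most $\Lambda$. For heavy $a,a'$ with a common neighbour, the part of $Q$ over $\{a,a'\}$ is not a hyperedge, so the images of their lists intersect.

Label each heavy vertex at random from its list. For each right vertex with a heavy neighbour, fix one such neighbour and use the image of an independent random element of its list. Every edge at a heavy vertex is satisfied with probability at least $\Lambda^{-2}$. This contradicts the choice of $\gamma$.

Hence every set of at least $\varepsilon v/4$ vertices contains a hyperedge. Deleting one vertex from each hyperedge inside a set of size at least $\varepsilon v/2$ now gives (no). ∎

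### S4.2 Making every projection nearly diagonal

For a prime $\ell\ge v$, let $M=\ell^2+\ell+1$ be the number of points of the projective plane over $\mathbb F_\ell$. For an integer $J$, put
$$N=vM,\qquad d_0=JN.$$
Index the coordinates of $\mathbb R^N$ by pairs $(u,z)$, where $u\in[v]$ and $z$ is a point of the plane. Index those of $\mathbb R^{d_0}$ by triples $(j,u,z)$ with $j\in[J]$. In either space, the coordinates with a given $u$ span the *fibre* over $u$.

The next proof uses the known fact that inequivalent irreducible representations of a property (T) group form mutually separated quantum expanders; see Pisier [16, Remark 1.6].

**Lemma 7.** *For every $\theta>0$ there are integers $J,G_0,\ell_0$ with the following property. Given $v$ and a prime $\ell\ge\max(v,\ell_0)$, one can compute in time polynomial in $\ell$ a list of $G_0$ rational matrices $R\in\mathbb R^{d_0\times N}$. Each satisfies $R^TR=I$ and maps every fibre into the corresponding fibre. If $0\preceq P\preceq I_{d_0}$, and $x_u$ is the mean diagonal entry of $P$ on the fibre over $u$, then the average over the list satisfies*
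$$\mathbb E_R\,\|R^TPR-\operatorname{diag}(x)\otimes I_M\|_F^2\le\theta^2N .$$

*Proof.* Let $EL_3(\mathbb Z[\xi])$ permute the coordinates of $\mathbb R^N$, acting on the plane over $u$ by the substitution $\xi\mapsto u\bmod\ell$. By polynomial interpolation, the group maps onto $SL_3(\mathbb F_\ell)^v$. Each factor acts 2-transitively on its plane. Hence the matrices invariant under conjugation are exactly
$$\operatorname{diag}(x')\otimes I_M+A'\otimes\mathbf 1\mathbf 1^T,\qquad x'\in\mathbb R^v,\ A'\in\mathbb R^{v\times v}. \tag{S5}$$

Let $U$ be the permutation matrix of a product of $t$ independent steps, multiplied by an independent uniform sign. Let $J$ be a perfect square, take independent copies $U_1,\dots,U_J$, and let $R$ be their vertical stack divided by $\sqrt J$. For fixed $t$ and $J$, this is the uniform distribution on a list of fixed length.

Write $P=(P_{ij})$ in $N\times N$ blocks. Then
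$$R^TPR=\frac1J\sum_iU_i^TP_{ii}U_i+\frac1J\sum_{i<j}\big(U_i^TP_{ij}U_j+U_j^TP_{ji}U_i\big).$$
Independence and the random signs make the summands pairwise uncorrelated. Therefore
$$\mathbb E\|R^TPR-\mathbb E\,R^TPR\|_F^2\le2\|P\|_F^2/J^2\le2N/J .$$

The mean is $\mathbb E\,U^TAU$, where $A=J^{-1}\sum_iP_{ii}$ satisfies $0\preceq A\preceq I$. Let $\bar A$ be the average of all conjugates of $A$ under the finite permutation group. By Lemma 3, the mean is within $\rho^t\sqrt N$ of $\bar A$ in Frobenius norm.

Write $\bar A$ in the form (S5). We have $0\preceq\bar A\preceq I$, and every $x'_u$ is an eigenvalue of $\bar A$. The second term in (S5) thus has norm at most 1 and rank at most $v$. Averaging preserves the trace on each fibre, so $\operatorname{diag}(x)\otimes I_M$ is the matrix of this form nearest to $\bar A$. It is therefore within $\sqrt v$ of $\bar A$.

The expectation in the statement is consequently at most
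$$\big[2/J+(\rho^t+M^{-1/2})^2\big]N .$$
This is at most $\theta^2N$ when $J,t,\ell_0$ are large enough. ∎

### S4.3 From hitting sets to subspaces

The following problem is a norm-bounded relative of linear index coding [17]. It asks for a large subspace on which each target $T_gy$ is a linear function of the side information $S_gy$.

**Lemma 8.** *There are constants $J,G,\ell_0$ and $\zeta>0$ with the following property. Given a formula, its hypergraph on $[v]$ and a prime $\ell\ge\max(v,\ell_0)$, one can compute rational $N\times d_0$ matrices $S_g,T_g$, $g\in[G]$, of norm at most 1, in time polynomial in the formula length and $\ell$, such that:*

- *(yes) there are a matrix $W$ with at least $(1-\varepsilon)d_0$ orthonormal columns and matrices $D_g$ with $\sum_g\|D_g\|_F^2\le GN$ and $T_gW=D_gS_gW$ for all $g$;*
- *(no) if $W$ has at least $\varepsilon d_0$ orthonormal columns and $\sum_g\|D_g\|_F^2\le4GN/\varepsilon$, then*
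$$\max_g\|(T_g-D_gS_g)W\|_F\ge\zeta\sqrt N .$$

*Proof.* Put $\zeta=\varepsilon^2/(16\chi)$, and apply Lemma 7 with $\theta=\zeta/\sqrt{1+4/\varepsilon}$. For the $i$th matching, define the projection
$$\Pi_i=\sum_e\frac{\mathbf 1_e\mathbf 1_e^T}{|e|}\otimes I_M,$$
where $e$ runs over its hyperedges and $\mathbf 1_e\in\mathbb R^v$ is the indicator vector. Let $g=(i,R)$ run over all $G=\chi G_0$ pairs, and put
$$T_g=\Pi_iR^T,\qquad S_g=(I-\Pi_i)R^T .$$

*Yes case.* Let the columns of $W$ span the fibres outside the hitting set. Choose in each hyperedge $e$ a vertex $u(e)$ of the hitting set. For $y$ in the range of $W$, the vector $R^Ty$ vanishes on the fibre over $u(e)$. Its mean over $e$ is therefore minus its centred value at $u(e)$. Hence
$$D_g=-\sum_e\mathbf 1_e\mathbf 1_{\{u(e)\}}^T\otimes I_M$$
satisfies $T_gW=D_gS_gW$, and $\|D_g\|_F^2=M\sum_e|e|\le N$.

*No case.* Apply Lemma 7 to $P=WW^T$, and write
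$$R^TWW^TR=\Xi+\mathcal E_R,\qquad \Xi=\operatorname{diag}(x)\otimes I_M .$$
The numbers $x_u\in[0,1]$ have mean at least $\varepsilon$. So the set $\{u:x_u\ge\varepsilon/2\}$ has at least $\varepsilon v/2$ elements and contains at least $\varepsilon v/4$ hyperedges.

Define $\Pi_i'$ like $\Pi_i$, using only those hyperedges. Then $\sum_i\operatorname{tr}\Pi'_i\ge\varepsilon N/4$. With $\Xi^+$ the pseudoinverse, the matrix $Q_i=\Xi^+\Pi_i'$ satisfies $\Xi Q_i=\Pi_i'$ and $\|Q_i\|\le2/\varepsilon$.

Put $F_g=\Pi_i-D_g(I-\Pi_i)$. Then
$$F_g\Pi'_i=\Pi'_i,\qquad \|F_g\|_F^2\le N+\|D_g\|_F^2,\qquad F_gR^T=T_g-D_gS_g .$$
It follows that
$$\begin{aligned}\operatorname{tr}\Pi_i'=\operatorname{tr}(F_g\Xi Q_i)&=\operatorname{tr}(F_gR^TW\,W^TRQ_i)-\operatorname{tr}(F_g\mathcal E_RQ_i)\\&\le\frac2\varepsilon\Big(\sqrt N\,\|F_gR^TW\|_F+\|F_g\|_F\|\mathcal E_R\|_F\Big).\end{aligned}$$
Average over $g$, multiply by $\varepsilon/2$, and apply the Cauchy–Schwarz inequality to the last term. This gives
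$$2\zeta N\le\sqrt N\max_g\|F_gR^TW\|_F+\theta N\sqrt{1+4/\varepsilon}.$$
The last term equals $\zeta N$, which proves (no). ∎

## S5 Encoding the predictions in a single spectrum

Let $H$ be a diagonal matrix with $k$ positive and $k$ negative entries, and let $P_0$ project onto its positive coordinates. For a projection $P$ of rank $k$, define
$$\operatorname{cost}(P)=\operatorname{tr}\big(H(P_0-P)\big)=\operatorname{tr}\big(|H|(P-P_0)^2\big)\ge0. \tag{S6}$$
The second equality holds because $H=|H|(2P_0-I)$ and $P_0$ commutes with $|H|$.

**Lemma 9.** *In the setting of Lemma 8, put $k=GN$. There is a constant $\delta>0$ for which one can compute in polynomial time such a matrix $H$, with integer entries, trace zero and norm bounded by a constant, and a rational $2k\times d_0$ matrix $\Theta$ with $\|\Theta\|\le1$, such that:*

- *(yes) some projection $P$ of rank $k$ has $\operatorname{cost}(P)\le\varepsilon d_0$ and $\operatorname{rank}((I-P)\Theta)\le\varepsilon d_0$;*
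- *(no) for every projection $P$ of rank $k$ with $\operatorname{cost}(P)\le d_0$, at least $(1-\varepsilon)d_0$ singular values of $(I-P)\Theta$ exceed $\delta$.*

*Proof.* It suffices to construct $\Theta$ with norm bounded by a constant, since we can then rescale $\Theta$ and $\delta$. Choose a rational constant $\tau>0$ with
$$\frac{\varepsilon J}{4G}\le\tau^2\le\frac{\varepsilon J}{2G},$$
and let $\omega$ be a large integer constant. Split $\mathbb R^{2k}$ into blocks of size $N$, indexed by $+g$ and $-g$ for $g\in[G]$. Define the diagonal blocks of $H$ and the row blocks of $\Theta$ by
$$H_{\pm g}=\pm\omega^{4g}I,\qquad \Theta_{+g}=\omega^gS_g,\qquad \Theta_{-g}=\tau\omega^{-g}T_g .$$

*Yes case.* Let $P$ project onto the direct sum of the graphs of the maps $\Gamma_g=\tau\omega^{-2g}D_g$ from block $+g$ to block $-g$. Since $\Theta_{-g}W=\Gamma_g\Theta_{+g}W$, we have $(I-P)\Theta W=0$. This gives the rank bound.

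A singular value $\gamma$ of $\Gamma_g$ contributes $2\omega^{4g}\gamma^2/(1+\gamma^2)$ to (S6). Hence
$$\operatorname{cost}(P)\le2\tau^2\sum_g\|D_g\|_F^2\le\varepsilon d_0 .$$

*No case.* Suppose that $\operatorname{cost}(P)\le d_0$ and that the conclusion fails. Then some $W$ with at least $\varepsilon d_0$ orthonormal columns has $\|(I-P)\Theta W\|\le\delta$.

Put $\Delta=P-P_0$. By (S6) and the symmetry of $\Delta$, its blocks satisfy
$$\|\Delta_{-g,\pm g'}\|_F\le\omega^{-2\max(g,g')}\sqrt{d_0}. \tag{S7}$$
Define $D_g=\tau^{-1}\omega^{2g}\Delta_{-g,+g}$. Again by (S6),
$$\sum_g\|D_g\|_F^2\le d_0/\tau^2\le4GN/\varepsilon .$$

Take row block $-g$ of the identity $(I-P_0)\Theta W=(I-P)\Theta W+\Delta\Theta W$, and multiply it by $\omega^g/\tau$. The result is
$$\begin{aligned}(T_g-D_gS_g)W={}&\frac{\omega^g}\tau\big[(I-P)\Theta W\big]_{-g}+\frac1\tau\sum_{g'\ne g}\omega^{g+g'}\Delta_{-g,+g'}S_{g'}W\\&+\sum_{g'}\omega^{g-g'}\Delta_{-g,-g'}T_{g'}W .\end{aligned}$$
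By (S7), every summand in the two sums has Frobenius norm at most $\sqrt{d_0}/\omega$. Thus
$$\|(T_g-D_gS_g)W\|_F\le\Big(\frac{\omega^G\delta}\tau+\frac{(1+\tau^{-1})G}\omega\Big)\sqrt{JN}.$$
Choose first $\omega$ large and then $\delta$ small, so that this is below $\zeta\sqrt N$. That contradicts Lemma 8. ∎

## S6 Hardness of the full model

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $c\ge1$ with the following property. Suppose we are given a 3-CNF formula of length $\nu\ge2$ and integers $d,p,q,d_1$ with*
$$\nu^c\le d_1\le\min(d,\ p/c,\ q/c).$$
*Let $Z$ consist of the first $d$ coordinate vectors of $\mathbb R^n$, where $n=d+p+q$. In time polynomial in $n$ one can compute a rational, positive definite, admissible $C$ and a rational number $L_1$ such that:*

- *if the formula is satisfiable, then $L^*\le L_1$;*
- *otherwise, $L^*\ge L_1+(1-\varepsilon)\,h(d_1,q)$.*

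*Proof.* It suffices to obtain the factor $1-8\varepsilon$ for rational $\varepsilon<1/8$. Constants in $O(\cdot)$ depend only on $\varepsilon$, and $c$ is chosen last.

*Step 1: the covariance matrix.* Let $\ell$ be the largest prime with $d_0=Jv(\ell^2+\ell+1)\le d_1$. Since $v$ is polynomial in $\nu$, a large $c$ ensures $\ell\ge\max(v,\ell_0)$. By the prime number theorem it also ensures $d_0\ge(1-\varepsilon)d_1$.

Take $H,\Theta,k$ from Lemma 9, and extend $\Theta$ by zero columns so that it has $d$ columns. Put $\kappa=q/k$, and choose an integer $b$ with $3\log\kappa\le b\le4\log\kappa$. Since $k=(G/J)d_0$, a large $c$ gives
$$k\le p,\qquad \kappa\ge12,\qquad b\|H\|\le\kappa/2 .$$
Then $\Sigma=\kappa I+bH$ satisfies $(\kappa/2)I\preceq\Sigma\preceq2\kappa I$.

Let $C_0$ be the matrix of the quadratic form
$$(a,x)\mapsto9\|a\|^2+(x+\Theta a)^T\Sigma(x+\Theta a),\qquad a\in\mathcal H=\mathbb R^d,\quad x\in\mathbb R^{2k},$$
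and put
$$C=C_0\oplus5\kappa I_{p-k}\oplus I_{q-k}.$$
From $\|a\|^2+\|x\|^2\le3\|a\|^2+2\|x+\Theta a\|^2$ and $\|x+\Theta a\|^2\le2\|a\|^2+2\|x\|^2$ we obtain
$$3I\preceq C_0\preceq5\kappa I. \tag{S8}$$

*Step 2: the optimum respects the blocks.* For a projection $P$ of rank $k$ on $\mathbb R^{2k}$, let $\mathcal X_P$ be the sum of its range and the second block of $C$. We claim that
$$L^*=\inf_{P,s}L(\mathcal X_P,s). \tag{S9}$$
We use the generalized eigenvalue description of [4]. Taking a Schur complement in $\Psi$ shows that $\mathcal M$ consists of the matrices $K_0+VV^T$, where $V\in\mathbb R^{n\times p}$ and $K_0-sI$ is positive semi-definite with range in $\mathcal H$.

Fix $K_0$ and put $C'=K_0^{-1/2}CK_0^{-1/2}$. Apply (S2) to $C'$, with no known confounders and unit noise variance. By interlacing, an optimal $V$ can be chosen so that $K_0^{-1/2}V$ has its columns in the span of any $p$ leading eigenvectors of $C'$. Now
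$$C'=C_0'\oplus(5\kappa/s)I_{p-k}\oplus s^{-1}I_{q-k}.$$
Here $C_0'\preceq(5\kappa/s)I$ by (S8), and $C'_0$ has the principal submatrix $\Sigma/s\succeq s^{-1}I_{2k}$. We may therefore take as leading eigenvectors a basis of the second block and $k$ vectors in the first.

The matrix $K_0^{1/2}$ preserves the blocks. Applying it to these $k$ vectors and projecting onto $\mathbb R^{2k}$ gives a subspace of dimension at most $k$. Hence the columns of $V$ lie in $\mathcal H\oplus\mathcal X_P$ for some $P$. This proves (S9).

Since $\operatorname{tr}H=0$ and $|b\operatorname{tr}(HP)|\le q/2$,
$$\sigma^2(\mathcal X_P)=2-\frac1\kappa-\frac{b\operatorname{tr}(HP)}q\in[1,3). \tag{S10}$$
By (S8), equality holds in (S3) at $s=\sigma^2(\mathcal X_P)$. Therefore $L^*=\min_P\bar L(\mathcal X_P)$. Moreover $\hat{\mathcal X}=\mathcal X_{P_0}$, so the input is admissible.

*Step 3: evaluating the likelihood.* By (S10), $\sigma^2(\mathcal X_P)-\hat\sigma^2=b\operatorname{cost}(P)/q$, and both variances lie in $[1,3]$. Hence
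$$q\log\sigma^2(\mathcal X_P)=q\log\hat\sigma^2+\vartheta_P\operatorname{cost}(P)\log\kappa\quad\text{for some }\vartheta_P\in[1,4].$$

For $E=\mathcal H\oplus\mathcal X_P$, the determinant of $C_E$ is the product of $(5\kappa)^{p-k}$, of $\det\Sigma_{\operatorname{range}P}$, and of the determinant of a Schur complement. The logarithm of the second factor is $k\log\kappa+O(d_0)$. The Schur complement has the quadratic form
$$a\mapsto9\|a\|^2+\min_{x\in\operatorname{range}P}(x+\Theta a)^T\Sigma(x+\Theta a),$$
and this minimum is within a factor 2 of $\kappa\|(I-P)\Theta a\|^2$.

Let $\gamma_1,\dots,\gamma_{d_0}\in[0,1]$ be the singular values of $(I-P)\Theta$ before the zero columns were added, counting zeros. Put
$$L_0=n+d\log9+k\log\kappa+(p-k)\log(5\kappa)+q\log\hat\sigma^2 .$$
We have shown that, uniformly in $P$,
$$\bar L(\mathcal X_P)=L_0+\sum_{i=1}^{d_0}\log(1+\kappa\gamma_i^2)+\vartheta_P\operatorname{cost}(P)\log\kappa+O(d_0). \tag{S11}$$

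*Step 4: the gap.* In the yes case, Lemma 9 and (S11) give
$$L^*\le L_0+5\varepsilon d_0\log\kappa+O(d_0).$$
Fix the implied constant, and let $L_1$ be a rational upper approximation of this bound, with error at most 1.

In the no case, every $P$ either has cost above $d_0$ or has $\gamma_i>\delta$ for at least $(1-\varepsilon)d_0$ indices. In both cases (S11) gives
$$\bar L(\mathcal X_P)\ge L_0+(1-\varepsilon)d_0\log\kappa-O(d_0).$$
Using $d_0\ge(1-\varepsilon)d_1$ and $\log\kappa\ge\log(q/d_1)-O(1)$, we obtain
$$L^*-L_1\ge(1-7\varepsilon)\,d_1\log(q/d_1)-O(d_1).$$
Finally, $h(d_1,q)\le d_1\log(q/d_1)+2d_1$ and $q/d_1\ge c$. For large $c$, the gap is therefore at least $(1-8\varepsilon)h(d_1,q)$. ∎

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. There are an absolute constant $c_0>0$ and, for every $\varepsilon\in(0,1)$, a constant $c$ such that the following hold for every dimension family. No polynomial-time algorithm returns, on all admissible inputs with dimensions in the family, a matrix $K\in\mathcal M$ satisfying*

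1. *$L(K)-L^*\le(1-\varepsilon)h(r,q)$, provided that $p,q\ge cd$ throughout the family;*
2. *$L(K)-L^*\le c_0h(r,q)$, with no condition on the ratios of the dimensions.*

*Proof.* Given a formula, choose a member of the family whose index is a sufficiently large polynomial in the formula length.

For the first claim, use Theorem 2 with $\varepsilon/2$ and $d_1=d=r$. The algorithm's output has $L(K)\le L_1+(1-\varepsilon)h(r,q)$ in the yes case and $L(K)\ge L_1+(1-\varepsilon/2)h(r,q)$ in the no case. Evaluating $L(K)$ to constant accuracy would decide satisfiability.

For the second claim, use Theorem 2 with $\varepsilon=1/2$, its constant $c$, and $d_1=\lfloor r/c\rfloor$. The function $h(\cdot,q)$ is concave and vanishes at zero, so $h(d_1,q)\ge h(r,q)/(2c)$. The same argument applies with $c_0=1/(8c)$. ∎

The corollary also holds if the input is an expression matrix. The value $L^*$ is increasing in $C$, and multiplying $C$ by $a>0$ adds $n\log a$ to it. Let $V$ be a sufficiently accurate rational approximation of $C^{1/2}$. Then $Y=(V,\,-V)$ is a centred expression matrix with $2n$ genes and sample covariance $VV^T/n$, and its gap is arbitrarily close to that in Theorem 2. It remains admissible, because the upper bound in (S10) is strict and $\lambda_p>\lambda_{p+1}$.
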